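# The computational cost of solution convergence in infinite dimensional linear programming

Claude

*Autonomous unpublished manuscript*

Schochetman and Smith showed that, for a convex staircase program with reachable states, one can select finite horizon solutions, each optimal to its own terminal state, that converge to an infinite horizon optimum. We ask how much computation such a selection requires of a deterministic algorithm reading rational data in binary. If $\mathsf P\ne\mathsf{NP}$, there is a single discounted linear program, with three variables per period, a two-dimensional state and one-step reachability, for which no convergent selection can be computed in polynomial time. For a scalar state with one-step reachability and explicitly listed piecewise linear transition costs, polynomial time suffices. We then let the $N$th solution miss optimality to its state by $\alpha^N/g(N)$, where $\alpha$ is the discount factor. For linear programs with normalized costs, freely chosen $d$-dimensional states and any number of auxiliary variables, time $g(N)^{d/2}$ suffices up to polynomial factors. For regularly growing superpolynomial $g$, the exponent $d/2$ is optimal under the Strong Exponential Time Hypothesis. The first lower bound carries over to production planning with three items.

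*Key words:* Solution convergence, efficient set, tie-breaking, reachability, computational complexity, infinite horizon optimization, production planning.

## 1. Introduction

Fix a rational discount factor $0<\alpha<1$ and an integer $d\ge1$. We study the infinite horizon program

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize} && \sum_{j=1}^\infty \alpha^j f_j(s_{j-1},s_j,u_j)\\
&\text{subject to} && s_j\in[0,1]^d,\quad u_j\in[0,1]^{p_j},\quad j=1,2,\dots,
\end{aligned}
$$

where $s_0=0$. The $s_j$ are *states* and the $u_j$ are *auxiliary variables*. If there are no auxiliary variables, we call (P) a *chain program*.

**Assumptions.**

(A) Each $f_j$ is the maximum of an explicit finite list of rational affine functions, its *pieces*.

(B) Each $f_j$ has magnitude at most 1. The *magnitude* is the largest, over the pieces, of the sum of the absolute values of the coefficients, the constant term included.

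A plan for the first $N$ periods is *efficient* if no cheaper plan ends in the same state. Schochetman and Smith [19, Corollary 5.5] proved, for a class of programs containing (P), that the efficient plans nearest to a fixed point converge to an optimal solution as $N\to\infty$. Their theorem strengthened the subsequential convergence of Grinold [7] and extended a discrete result of Ryan, Bean and Smith [18]. They observed that efficient sets become harder to compute as the state dimension grows.

One might hope to avoid this difficulty with a different tie-breaking rule. A single efficient plan is found by linear programming, and convergence places no requirement on any particular horizon. The question also covers salvage values and terminal constraints, the usual corrections for end effects (see Grinold [8]). Whatever cost or constraint is attached to the terminal state, an optimal plan for the resulting finite problem is efficient.

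We show that, unless $\mathsf P=\mathsf{NP}$, no such device yields solution convergence in polynomial time on all programs (P). Convergence is inexpensive if efficiency is relaxed enough, and we determine the trade-off between the two under the Strong Exponential Time Hypothesis.

Later work in infinite horizon optimization has characterized when finitely many data determine an optimal first decision (Cheevaprawatdomrong et al. [4], Lortz et al. [15]) and has developed simplex methods that converge in value (Ghate, Ryan and Smith [6]). The closest complexity results concern finite problems. Murty [17] showed that a linear program with one parameter can have exponentially many breakpoints. Halman and Nannicini [9] found a difference between one and two state variables in approximating value functions. Sugishita and Carvalho [20] proved that bilevel linear programming is NP-hard with a single upper-level variable, which is a form of optimization over an efficient set. These results do not constrain a rule that is free to choose any efficient plan. We know of no earlier lower bound on the running time of all convergent selections.

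In Section 2, we place (P) in the framework of [19] and show how a tie between first decisions can be kept alive. In Section 3, we give two convergent rules: an exact one for scalar chain programs, and an approximate one for all programs (P). In Section 4, we construct a two-dimensional chain program that defeats every polynomial time efficient rule, assuming $\mathsf P\ne\mathsf{NP}$. In Section 5, we prove the conditional lower bound matching the approximate rule. Section 6 treats production planning.

## 2. Mathematical preliminaries

To write (P) as a linear program, introduce $v_j\in[-1,1]$, require $v_j$ to be at least every piece of $f_j$, and minimize $\sum\alpha^jv_j$. This program is separable and lower staircase, and it satisfies the standing assumptions of [19]. If we add the redundant rows $s_{j-1}\ge0$ to period $j$, the surplus state of [19] at period $N$ is an injective linear image of $s_N$. Every state can be reached from every other in one period. We suppress the $v_j$, since they equal $f_j$ in any efficient solution.

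A *plan* for horizon $N$ is a sequence $x=(x_1,\dots,x_N)$ of feasible $x_j=(s_j,u_j)$. Write $C(x;N)$ for its cost, and $V_N(s)$ for the least cost of a plan with $s_N=s$. The plan is *$\varepsilon$-efficient* if

$$C(x;N)\le V_N(s_N)+\varepsilon .$$

By the principle of optimality, every initial segment of an efficient plan or of an optimal solution is efficient. Superscripts denote coordinates, and

$$\xi(x)=s_1^1$$

is called the *first decision*.

Lipschitz constants always refer to the maximum norm $|\cdot|_\infty$, and $|\cdot|$ is the Euclidean norm. If $\alpha^Nf_N$ has magnitude at most $\Lambda$, then $V_N$ is a minimum of $\Lambda$-Lipschitz functions of $s_N$. Hence

$$\operatorname{Lip}V_N\le\Lambda. \tag{2.1}$$

Put $\|x\|_k^2=\sum_{j\le k}2^{-j}|x_j|^2/(d+p_j)$, and let $\|x\|$ be the corresponding norm of an infinite sequence. The optimal set is non-empty, compact and convex, so it has a unique point $x^*$ of least norm. Convergence of plans means convergence of each coordinate. The following is a version of the nearest-point argument of [19].

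**Lemma 2.1.** *Let $x(N)$ be $\varepsilon_N$-efficient for horizon $N$, where $\varepsilon_N\to0$. Suppose that $\|x(N)\|_{k(N)}\le\|x^*\|$, where $k(N)\le N$ and $k(N)\to\infty$. Then $x(N)\to x^*$.*

**Proof.** Let $C^*$ be the optimal value. Following $x^*$ for $N-1$ periods shows that $V_N\le C(x^*;N-1)+\alpha^N$. Thus $C(x(N);N)\le C^*+o(1)$. For every $k$, any accumulation point $x$ therefore satisfies

$$C(x;k)\le C^*+\alpha^{k+1}/(1-\alpha),\qquad \|x\|_k\le\|x^*\|.$$

Hence $x$ is optimal and equals $x^*$. Compactness gives the conclusion. □

A *rule* is a deterministic algorithm that receives $N$ and $f_1,\dots,f_N$, with coefficients in binary, and returns a rational plan $x(N)$ for horizon $N$. A rule with *polynomial lookahead* receives the data of the first $N^c$ periods instead, for a fixed integer $c\ge1$. We write $L$ for the length of the input. We use the fact that rational linear and convex quadratic programs can be solved exactly in polynomial time [14].

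Our lower bounds are built by repeatedly extending a finite list $(f_1,\dots,f_N)$, which we call a *forecast*.

**Definition.** A forecast of length $N$ is *neutral* if $V_N$ is constant and every efficient plan has $\xi(x)=s_N^1$. It is *open* if $\operatorname{Lip}V_N\le\alpha^{N+1}/10$ and there is a rational affine map $\gamma:[0,1]\to[0,1]^d$ such that

(i) $V_N\circ\gamma$ is affine, and

(ii) every efficient plan ending at $\gamma(t)$ has $\xi(x)=t$.

The forecast consisting of $f_1=0$ is neutral. In an open forecast, the segment $\gamma$ may be very short and hard to find. Someone who knows it can nevertheless restore neutrality.

**Lemma 2.2.** *An open forecast extends to a neutral one by adding one period with $2d$ pieces and no auxiliary variables. Every efficient plan for the extension has $s_N=\gamma(s_{N+1}^1)$.*

**Proof.** Let $\mu=V_N(\gamma(1))-V_N(\gamma(0))$. This number is rational, and $|\mu|\le\alpha^{N+1}/10$. Writing $t=s_{N+1}^1$, set

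$$f_{N+1}(s_N,s_{N+1})=\tfrac15|s_N-\gamma(t)|_\infty-\alpha^{-N-1}\mu t .$$

The magnitude is at most $\frac35+\frac1{10}$. Since $\operatorname{Lip}V_N<\alpha^{N+1}/5$, the function $V_N+\alpha^{N+1}f_{N+1}(\cdot,s_{N+1})$ has the unique minimizer $\gamma(t)$. Its minimum is $V_N(\gamma(t))-\mu t=V_N(\gamma(0))$. Thus $V_{N+1}$ is constant, and efficient plans have $\xi(x)=t$ by (ii). □

## 3. Two convergent rules

For scalar chain programs, one can select from the efficient set without listing it.

**Theorem 3.1.** *For chain programs with $d=1$, there is a polynomial time rule whose plans are efficient and converge to $x^*$.*

**Proof.** For $j\ge2$, let $E_j$ be the set of pairs $(s,s')\in[0,1]^2$ such that $s$ minimizes $V_{j-1}+\alpha^jf_j(\cdot,s')$. We have

$$C(x;N)-V_N(s_N)=\sum_{j=2}^N\big[V_{j-1}(s_{j-1})+\alpha^jf_j(s_{j-1},s_j)-V_j(s_j)\big],$$

and each term is non-negative. So a plan is efficient exactly when $(s_{j-1},s_j)\in E_j$ for $2\le j\le N$.

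Suppose $f_j$ has $m_j$ pieces, and let $a_k$ be the coefficient of $s$ in piece $k$. By linear programming, compute the interval $[\underline t_k,\bar t_k]$ of minimizers of $V_{j-1}(s)+\alpha^ja_ks$ on $[0,1]$. Taking one-sided derivatives, we see that increasing $s$ fails to lower $V_{j-1}(s)+\alpha^jf_j(s,s')$ exactly when $s\ge\underline t_k$ for some piece $k$ active at $(s,s')$. Decreasing $s$ fails to lower it exactly when $s\le\bar t_l$ for some active piece $l$. Hence $E_j$ is the union of the $m_j^2$ polygons, possibly degenerate,

$$\{(s,s')\in[0,1]^2:\ \text{pieces } k \text{ and } l \text{ are active},\ \underline t_k\le s\le\bar t_l\}.$$

Set $J_N=[0,1]$ and

$$J_{j-1}=\{s:(s,s')\in E_j\text{ for some }s'\in J_j\}.$$

If $J_j$ is a compact interval, the part of $E_j$ over it is compact with non-empty connected fibers, and so is connected. Thus every $J_j$ is a compact interval. Each endpoint of $J_{j-1}$ is either a vertex coordinate of one of the polygons or is obtained from an endpoint of $J_j$ through the equation of an edge. Binary lengths therefore grow additively, and all the $J_j$ can be computed in polynomial time.

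Let $k(N)$ be the largest $k\le N$ with $\prod_{j=2}^km_j^2\le N$. Then $k(N)\to\infty$. The initial segments of length $k=k(N)$ of efficient plans are described by $s_k\in J_k$ and $(s_{j-1},s_j)\in E_j$ for $2\le j\le k$. They form a union of at most $N$ polytopes, which contains the initial segment of $x^*$.

Choose a point of least norm in this union. Extend it by taking, successively, the least $s_j\in J_j$ with $(s_{j-1},s_j)\in E_j$. Lengths again grow additively. The resulting plan is efficient, and Lemma 2.1 applies. □

For general programs we permit a small inefficiency. Its natural unit is $\alpha^N$, the scale of the costs not yet seen. The construction adapts Dudley's approximation of convex bodies [5], using Minty's parametrization of a monotone graph [16].

**Theorem 3.2.** *Fix $d$, and let $g(N)$ be a positive integer computable in time polynomial in $N$. There is a rule, with running time $g(N)^{d/2}L^{O(1)}$, whose plans for any program* (P) *are $\alpha^N/g(N)$-efficient and converge to $x^*$.*

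**Proof.** Let $V=\alpha^{-N}V_N$ on the cube and $V=+\infty$ outside it. Write $g=g(N)$. Take the grid in $[-1,2]^d$ with spacing $1/\lceil\sqrt{dg}\,\rceil$, which has $O(g^{d/2})$ points. For each grid point $z$, compute by quadratic programming the minimizer $s_z$ of $V(s)+\frac12|s-z|^2$. Then $\lambda_z=z-s_z$ is a subgradient of $V$ at $s_z$. Define

$$K_z=\{x:\ \alpha^{-N}C(x;N)\le V(s_z)+\lambda_z\cdot(s_N-s_z)+1/g\}.$$

The right side is at most $V(s_N)+1/g$, so every plan in $K_z$ is $\alpha^N/g$-efficient. The rule returns a plan of least norm in $\bigcup_zK_z$. This takes one more quadratic program per grid point.

By Lemma 2.1, it suffices to show that some $K_z$ contains the initial segment of $x^*$. Let $s^*$ be its terminal state. Replacing that segment by a cheapest plan to $s$ changes $f_{N+1}$ by at most $|s-s^*|_\infty$. Since $x^*$ is optimal, $s^*$ minimizes $V(s)+|s-s^*|_\infty$. Hence $V$ has a subgradient $\lambda^*\in[-1,1]^d$ at $s^*$. Choose $z$ with $|s^*+\lambda^*-z|^2\le1/g$. Then

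$$V(s^*)-V(s_z)-\lambda_z\cdot(s^*-s_z)\le(\lambda^*-\lambda_z)\cdot(s^*-s_z)\le\tfrac14|s^*+\lambda^*-z|^2\le1/g .$$

As $\alpha^{-N}C(x^*;N)=V(s^*)$, the segment lies in $K_z$. □

In particular, any tolerance $\alpha^N/N^c$ can be met in polynomial time.

## 4. A lower bound for tie-breaking among efficient plans

In this section $d=2$ and there are no auxiliary variables. We encode a search problem in a forecast so that an efficient plan must either take a prescribed first decision or reveal a solution. We then use the solution to restore neutrality, and repeat with another prescription.

The first step is to prescribe the predecessor of each state. Realizing a given map through a convex program goes back to Boldrin and Montrucchio [3]. The use of differences of convex piecewise linear functions for this purpose is due to Hempel, Goulart and Lygeros [10].

Let $T:\mathbb R^2\to\mathbb R^2$ have coordinates $T^r=A^r+B^r-D^r$, where $A^r$ is affine and $B^r,D^r$ are convex and piecewise linear. Put $R=\sum_r(B^r+D^r)$ and

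$$G(s,s')=\sum_{r=1}^2\max\{s^r-A^r(s')+2D^r(s'),\ A^r(s')-s^r+2B^r(s')\}. \tag{4.1}$$

This function is convex and piecewise linear.

**Lemma 4.1.** *Suppose $\alpha^jf_j=\omega G$ with $\omega>\operatorname{Lip}V_{j-1}$. If $s'$ and $T(s')$ lie in the unit square, then every efficient plan with $s_j=s'$ has $s_{j-1}=T(s')$, and*

$$V_j(s')=V_{j-1}(T(s'))+\omega R(s').$$

**Proof.** We have $G(s,s')=\sum_r|s^r-T^r(s')|+R(s')$. Hence $T(s')$ is the unique minimizer of $V_{j-1}+\omega G(\cdot,s')$. □

An instance of Subset Sum consists of positive integers $w_1,\dots,w_n,\tau$. A solution is a vector $z\in\{0,1\}^n$ with $\sum w_iz_i=\tau$, and deciding whether one exists is NP-complete [13]. Put $W=\sum w_i$ and define

$$
\begin{aligned}
U(a)&=4a+\big[4(a-\tfrac12)^++4(a-\tfrac34)^+\big]-8(a-\tfrac14)^+,\\
S(a)&=4(a-\tfrac12)^+-4(a-\tfrac34)^+ .
\end{aligned}
\tag{4.2}
$$

At $0,\frac14,\frac12,\frac34,1$, the function $U$ takes the values $0,1,0,0,1$ and $S$ takes the values $0,0,0,1,1$. Both are affine between these points. In particular, for $a\in[0,1]$,

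$$U(a)>0\quad\Longrightarrow\quad a>0\ \text{ and }\ S(a)\in\{0,1\}. \tag{4.3}$$

**Lemma 4.2.** *Fix a neutral forecast of length $M$, a bit $\sigma\in\{0,1\}$ and an integer $c\ge1$. Given an instance of Subset Sum, put $N=M+n+2$. In polynomial time one can compute an extension of the forecast to length $H=N^c$, with at most 20 pieces in each new period, such that:*

(i) *If $x$ is efficient for horizon $N$ and $\xi(x)\ne\sigma$, then $z_i=S(s^1_{M+1+i})$, $i=1,\dots,n$, is a solution.*

(ii) *If the instance has a solution, the extension is open.*

**Proof.** Write states as $(a,b)$. Let $e=|Wb-\tau|$ and $\phi(a,b)=\max(a,e)-e=(a-e)^+$. Define

$$
\begin{aligned}
T_{M+1}(a,b)&=(\sigma+(1-2\sigma)\phi(a,b),\ 0),\\
T_{M+1+i}(a,b)&=(U(a),\ b+w_iS(a)/W), && 1\le i\le n,\\
T_j(a,b)&=(a,0), && N\le j\le H.
\end{aligned}
$$

We call the periods in the second line *summing periods*.

Form $G_j$ from $T_j$ by (4.1), using the decompositions (4.2) and $\phi=\max(a,e)-e$. In summing periods take $A=(4a,b)$. The three kinds of period have $5\cdot2$, $5\cdot4$ and $2\cdot2$ pieces respectively. Let $\Lambda$ be the least positive integer bounding the magnitudes of the $G_j$, and set

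$$\omega_j=\tfrac1{10}\alpha^{H+1}(2\Lambda)^{j-H-1},\qquad f_j=\alpha^{-j}\omega_jG_j .$$

These data satisfy (B) and have polynomial length. The function $V_M$ is constant, and (2.1) gives $\operatorname{Lip}V_j\le\Lambda\omega_j<\omega_{j+1}$ for $M<j\le H$. Thus the weight condition of Lemma 4.1 holds in every new period, and $\operatorname{Lip}V_H\le\alpha^{H+1}/10$.

Start from any state at period $N$ or later and apply the $T_j$ backwards. At period $N-1$ the second coordinate is 0, and the summing periods add at most 1 to it in total. The orbit therefore stays in the square. By Lemma 4.1, every efficient plan for such a horizon follows this orbit back to period $M$. With $a_i=s^1_{M+1+i}$, neutrality gives

$$a_{i-1}=U(a_i),\qquad \xi(x)=\sigma+(1-2\sigma)\Big(a_0-\Big|\sum_{i=1}^nw_iS(a_i)-\tau\Big|\Big)^+. \tag{4.4}$$

If $\xi(x)\ne\sigma$, then $a_0>0$. By (4.3) and induction, every $S(a_i)$ with $i\ge1$ is 0 or 1. The absolute value in (4.4) is then an integer smaller than $a_0\le1$, so it is zero. This proves (i).

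For (ii), let $z$ be a solution and define

$$a_0(t)=\sigma+(1-2\sigma)t,\qquad a_i(t)=\tfrac14(a_{i-1}(t)+3z_i),\qquad \gamma(t)=(a_n(t),0).$$

Then $a_i(t)$ stays in $[0,\frac14]$ if $z_i=0$, and in $[\frac34,1]$ if $z_i=1$. Consequently $U(a_i(t))=a_{i-1}(t)$ and $S(a_i(t))=z_i$. By (4.4), efficient plans ending at $\gamma(t)$ have $\xi(x)=t$.

Along this family of orbits, each positive part in (4.2) is affine in $t$. At period $M+1$ we have $e=0$ and $\max(a,e)=a_0(t)$. All the terms $R$ in Lemma 4.1 are therefore affine in $t$, and so is $V_H\circ\gamma$. □

The passage from one horizon to convergence is a diagonal argument, similar to the locking sequence argument of Blum and Blum [2].

**Theorem 4.3 (no polynomial time tie-breaking).** *Assume $\mathsf P\ne\mathsf{NP}$. There is a chain program with $d=2$, computable data and at most 20 pieces per period that has the following property. Suppose a rule, possibly with polynomial lookahead, runs in polynomial time on this program and returns efficient plans for all large $N$. Then $\xi(x(N))=0$ infinitely often and $\xi(x(N))=1$ infinitely often.*

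**Proof.** Enumerate all quadruples $(\mathcal A,c,c',\sigma)$, each infinitely often, where $\mathcal A$ is an algorithm, $c$ and $c'$ are positive integers, and $\sigma$ is a bit. Begin with the neutral forecast $f_1=0$.

Given the current neutral forecast and the next quadruple, consider the following procedure for Subset Sum. Build the extension of Lemma 4.2, and run $\mathcal A$ on it with horizon $N$ for at most $c'L^{c'}$ steps. If $\mathcal A$ returns a plan, compute $z$ as in Lemma 4.2(i) and accept if $z$ is a solution. In all other cases reject.

The current forecast is fixed, so this procedure takes polynomial time. It never accepts an unsolvable instance. Since $\mathsf P\ne\mathsf{NP}$, it must reject some solvable one. Find such an instance and a solution by exhaustive search. The extension for this instance is open, with $\gamma$ computable from the solution. Lemma 2.2 extends it to the next neutral forecast.

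By Lemma 4.2(i), on every program beginning with this forecast, $\mathcal A$ fails at horizon $N$ to return, within the allotted time, an efficient plan with $\xi\ne\sigma$.

The union of the forecasts is the required program. Any rule as in the statement is treated, with its own $c$ and a sufficient $c'$, at infinitely many horizons for each value of $\sigma$. At all but finitely many of these its plan is efficient, and so has $\xi=\sigma$. □

The rule may be designed for this particular program. The nearest-point selections of [19] do converge on it, so they cannot be computed in polynomial time.

**Remark.** The hypothesis $\mathsf P\ne\mathsf{NP}$ is necessary. Regard $s_N$ as a parameter in the linear program for $V_N(s_N)$, and call a set of rows *good* if it supports a dual feasible solution. By complementary slackness, the efficient set is the union, over good sets, of the polytopes on which those rows are tight. Testing a set of rows and finding the least-norm plan in its polytope take polynomial time. If $\mathsf P=\mathsf{NP}$, the best good set can also be found in polynomial time, and Lemma 2.1 gives convergence.

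For the program of Theorem 4.3, trying all sets of rows takes time $2^{O(N)}L^{O(1)}$. Under the Exponential Time Hypothesis, the sparsification lemma [12] and the standard reduction from 3-SAT give a rational $\delta>0$ such that Subset Sum cannot be decided in time $2^{\delta n}$ times a polynomial. Since $N=M+n+2$, the proof of Theorem 4.3 then works with the time bound $2^{\delta N}L^{O(1)}$. Under that hypothesis, exponential dependence on the horizon is unavoidable.

The same construction applies to the Stopping Rule of [19]. That rule stops when the solutions selected for the individual terminal states all lie within $\delta$ of the selection from the whole efficient set, in each of the first $k$ periods.

**Corollary 4.4.** *For chain programs with $d=2$ and at most 20 pieces per period, it is coNP-hard to decide whether the Stopping Rule holds at a given horizon, with $k=1$, $\delta=\frac13$ and all terminal states allowed.*

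**Proof.** Apply Lemma 4.2 to $f_1=0$, with $\sigma=0$ and $c=1$. If the instance is unsolvable, every efficient solution has $s_1=(0,0)$ and $v_1=0$, so the rule stops. Otherwise the states $\gamma(0)$ and $\gamma(1)$ force first decisions at distance 1, and it does not stop. □

## 5. A lower bound for nearly efficient plans

We now allow auxiliary variables and any fixed $d\ge1$. To match Theorem 3.2, we must encode $n$ bits in the state while losing a factor of only about $4^{n/d}$ in the sensitivity of the cost. We use repeated folding, as in Ben-Tal and Nemirovski [1], with the weights $4^{-i}$ of Yarotsky's expansion of the square function [21].

For $s\in[0,1]^d$, define an array $z(s)$ by

$$z_{r,0}=s^r,\qquad z_{r,i}=|2z_{r,i-1}-1|,\qquad 1\le r\le d,\ \ 1\le i\le q .$$

For auxiliary variables $u_{r,i}\in[0,1]$, with the convention $u_{r,0}=s^r$, put

$$\Delta=\max_{r,\ i\ge1}\big(|2u_{r,i-1}-1|-u_{r,i}\big)^+,\qquad E(s,u)=\sum_{r}\sum_{i=1}^q4^{-i}u_{r,i}+d\Delta .$$

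**Lemma 5.1.** $E(s,u)\ge E(s,z(s))+4^{-q}|u-z(s)|_\infty$.

**Proof.** Fix $r$ and drop it from the notation. Let $\delta_i=u_i-|2u_{i-1}-1|$ and $e_i=u_i-z_i$. Then $e_0=0$ and $|e_i-\delta_i|\le2|e_{i-1}|$. Hence

$$|e_i|\le\sum_{l\le i}2^{i-l}|\delta_l|,\qquad e_i\ge\delta_i-\sum_{l<i}2^{i-l}|\delta_l| .$$

Since $\sum_{i=l+1}^q4^{-i}2^{i-l}=4^{-l}-2^{-l-q}$, we obtain

$$\sum_i4^{-i}e_i\ge\sum_l4^{-l}(\delta_l-|\delta_l|)+4^{-q}\sum_l2^{q-l}|\delta_l|\ge-\Delta+4^{-q}\max_i|e_i| .$$

Sum over $r$, and note that $\Delta=0$ at $u=z(s)$. □

Consider a $k$-CNF formula with $n\ge2$ variables and distinct clauses, where $k$ is fixed. Let $\ell=\lceil\sqrt n\,\rceil$. Call a position $(r,i)$, $1\le i\le q$, *blank* if $i\ge q-1$ or $\ell$ divides $i$. Take the least $q$ for which there are at least $n$ other positions, and assign the variables to distinct non-blank positions. Then

$$q=n/d+O(\sqrt n).$$

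A state $s$ *encodes* the assignment in which the variable at $(r,i)$ is true exactly when $z_{r,i-1}(s)>\frac12$.

**Lemma 5.2.** *Fix $k$, a neutral forecast of length $M$ and a bit $\sigma$. There are rational numbers $\Gamma_n=2^{2n/d+O(\sqrt n)}$, computable in time polynomial in $n$, with the following property for all large $n$. Given a $k$-CNF formula with $n$ variables and any $N>M$, one can compute, in time polynomial in $n$ and $N$, an extension of length $N$ such that:*

(i) *If $x$ is $\alpha^N/\Gamma_n$-efficient and $|\xi(x)-\sigma|>\frac14$, then $s_N$ encodes a satisfying assignment.*

(ii) *If the formula is satisfiable, the extension is open.*

**Proof.** Give the positive and negative literals of the variable at $(r,i)$ the values $u_{r,i}\pm(2u_{r,i-1}-1)$. Let $c_1(u),\dots,c_m(u)$ be the sums of the literal values over the $m$ clauses, and set

$$\phi(u)=\min\{u_{1,q},\ 2^\ell c_1(u),\dots,2^\ell c_m(u)\}.$$

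This function is concave, and its affine parts have magnitude at most $K=4k2^\ell$. At $u=z(s)$ the literal values are $2(\pm(2z_{r,i-1}-1))^+$. They are non-negative, and they vanish for literals that are false in the encoded assignment. Thus $\Phi(s)=\phi(z(s))$ lies in $[0,1]$, and it vanishes unless $s$ encodes a satisfying assignment.

Write $\hat t=\sigma+(1-2\sigma)t$. The map $t\mapsto\hat t$ is an isometric involution of $[0,1]$. Put

$$\nu=\frac{4^{-q}}{2K},\qquad\theta=\frac{\alpha}{50d},\qquad\Gamma_n=\frac4{\theta\nu},$$

$$G(t,s,u)=E(s,u)+\nu\max\{\hat t-2\phi(u),\,-\hat t\}.$$

Then $G$ is the maximum of $(2dq+1)(m+2)$ affine functions, and its magnitude is at most $d/3+4d+\frac12\le5d$. Define the extension by

$$f_j=\tfrac12|s_j^1-s_{j-1}^1|\quad(M<j<N),\qquad f_N=\theta\,G(s_{N-1}^1,s_N,u).$$

By (2.1), $\operatorname{Lip}V_N\le5d\theta\alpha^N=\alpha^{N+1}/10$.

The second term of $G$ equals $\nu(|\hat t-\phi(u)|-\phi(u))$, and its Lipschitz constant in $u$ is at most $2K\nu=4^{-q}$. Set $R(s)=E(s,z(s))-\nu\Phi(s)$. Lemma 5.1 gives

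$$G(t,s,u)\ge R(s)+\nu|\hat t-\Phi(s)|, \tag{5.1}$$

with equality at $u=z(s)$. Since $V_{N-1}$ equals the constant $V_M$, it follows that $V_N=V_M+\theta\alpha^NR$.

There is a $\kappa>0$, depending only on the neutral forecast, such that every plan satisfies

$$C(x;M)-V_M\ge\kappa\,|\xi(x)-s_M^1| . \tag{5.2}$$

To see this, consider the feasible polytope of the linear program for horizon $M$. On it, $\sum_{j\le M}\alpha^jv_j-V_M$ is non-negative and vanishes only where $\xi(x)=s_M^1$. Some $\kappa>0$ therefore works at all the vertices, and then everywhere by convexity.

For large $n$ we have $\theta\nu\le\min(\kappa,\frac12)$. Combining (5.1), (5.2) and the costs of the intermediate periods by the triangle inequality gives

$$C(x;N)-V_N(s_N)\ge\theta\nu\alpha^N\,\big|\xi(x)-\sigma-(1-2\sigma)\Phi(s_N)\big| . \tag{5.3}$$

If $\Phi(s_N)=0$, an $\alpha^N/\Gamma_n$-efficient plan thus has $|\xi(x)-\sigma|\le\frac14$. This proves (i).

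For (ii), take a satisfying assignment. Let $\epsilon_{r,i}=1$ at positions carrying a true variable and $\epsilon_{r,i}=-1$ at all other positions. For $t\in[0,1]$ define

$$z_{r,q}=\hat t,\qquad z_{r,i-1}=\tfrac12(1+\epsilon_{r,i}z_{r,i}),\qquad\gamma(t)=(z_{1,0},\dots,z_{d,0}).$$

This array equals $z(\gamma(t))$ and is affine in $t$.

Both $z_{r,i-1}$ and $1-z_{r,i-1}$ are at least $\frac12(1-z_{r,i})$. If $(r,i)$ is blank, then $1-z_{r,i-1}\ge\frac12$. Each index $i<q$ is followed by a blank within $\ell$ places, so $1-z_{r,i}\ge2^{-\ell}$ for $i<q$. Hence $z_{r,i}\ge2^{-\ell-1}$ for $i\le q-2$.

A literal true in the chosen assignment therefore has value $2z_{r,i}\ge2^{-\ell}$. Every clause term in $\phi$ is then at least 1, and $\Phi(\gamma(t))=\hat t$. Thus $V_N\circ\gamma$ is affine. By (5.3), efficient plans ending at $\gamma(t)$ have $\xi(x)=t$. □

The *Strong Exponential Time Hypothesis* (SETH; see Impagliazzo and Paturi [11]) states that for every $\delta>0$ there is a $k$ such that no deterministic algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\delta)n})$.

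Call a positive integer function $g$ *regular* if it is computable in time polynomial in $N$ and

$$\frac{\log g(N)}{\log N}\to\infty,\qquad\frac{\log g(N+1)}{\log g(N)}\to1 .$$

Examples are $2^N$ and $N^{\lceil\log_2N\rceil}$.

**Theorem 5.3 (optimality of the exponent).** *Assume SETH. For every $d\ge1$ and every regular $g$, there is a program* (P) *of state dimension $d$, with auxiliary variables, that has the following property. Suppose a rule runs on this program in time $g(N)^{d/2-\eta}L^{O(1)}$ for some $\eta>0$, and returns $\alpha^N/g(N)$-efficient plans for all large $N$. Then*

$$\liminf\xi(x(N))\le\tfrac14,\qquad\limsup\xi(x(N))\ge\tfrac34 .$$

**Proof.** Enumerate all quadruples $(\mathcal A,\eta,c,\sigma)$, each infinitely often, where $\mathcal A$ is an algorithm, $\eta\in(0,d/2)$ is rational, $c$ is a positive integer and $\sigma$ is a bit. Begin with $f_1=0$.

Given the current neutral forecast, of length $M$, and the next quadruple, take the $k$ supplied by SETH for $\delta=\eta/d$. For a $k$-CNF formula with $n$ variables, let $N>M$ be least with $g(N)\ge\Gamma_n$. As $n\to\infty$ we have $N\to\infty$ and, eventually, $g(N-1)<\Gamma_n$. Regularity then gives

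$$g(N)=2^{2n/d+o(n)},\qquad N=2^{o(n)}.$$

Build the extension of Lemma 5.2, for which $L=2^{o(n)}$. Run $\mathcal A$ for at most $c\,g(N)^{d/2-\eta}L^c$ steps. Accept if it returns a plan whose terminal state encodes a satisfying assignment, and otherwise reject. Decoding takes $O(n)$ doublings, subtractions and comparisons of the returned numerators and denominators. The whole procedure therefore takes time

$$2^{(1-2\eta/d)n+o(n)} .$$

It accepts only satisfiable formulas. By the choice of $k$, it must reject satisfiable formulas with arbitrarily large $n$. Choose one to which Lemma 5.2 applies. Its extension is open, and Lemma 2.2 extends it to the next neutral forecast. By Lemma 5.2(i), $\mathcal A$ fails at horizon $N$ to return, within the allotted time, an $\alpha^N/g(N)$-efficient plan with $|\xi-\sigma|>\frac14$.

As in Theorem 4.3, the union of these forecasts defeats each rule infinitely often for both values of $\sigma$. □

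**Remark.** One can run the proof of Theorem 4.3, without lookahead, using Lemma 5.2 with $k=3$ and $N=M+1$. This shows that Theorem 3.1 does not extend to scalar programs with auxiliary variables, unless $\mathsf P=\mathsf{NP}$.

## 6. An application to production planning

The application in [19] concerns a single item. Consider a version with several items, a joint production cost, constant unit demands and no backlogging:

$$
\text{(Q)}\qquad
\begin{aligned}
&\text{minimize}&&\sum_{j=1}^\infty\alpha^j\big(k_j(P_j)+h_j\cdot I_j\big)\\
&\text{subject to}&&I_{j-1}+P_j-I_j=\mathbf 1,\quad 0\le P_j\le2\cdot\mathbf 1,\quad0\le I_j\le\mathbf 1,\quad j=1,2,\dots
\end{aligned}
$$

Here $I_0=0$, each $k_j$ is an explicit maximum of rational affine functions, and each $h_j\ge0$ is rational. All coefficients are bounded uniformly in $j$.

The bounds on $P_j$ follow from the other constraints. Eliminating $P_j$ and scaling the costs turns (Q) into a chain program with state $I_j$. For one item, Theorem 3.1 therefore gives convergent efficient schedules in polynomial time.

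**Theorem 6.1.** *Assume $\mathsf P\ne\mathsf{NP}$. There is an instance of* (Q) *with three items that has the following property. If a polynomial time rule returns efficient schedules for all large $N$, then its first-period production of item 1 equals 1 infinitely often and equals 2 infinitely often.*

**Proof.** Take the program of Theorem 4.3 and write $s_j=(a_j,b_j)$. Let $Z$ be the set of $j\ge0$ such that $j+1$ is not a summing period. Summing periods can be recognized from the data, being the only ones listed with 20 pieces.

We use two properties of this program. First, by Lemmas 2.2 and 4.1, an efficient plan for horizon $N$ has $b_j=0$ for all $j\in Z$ with $j<N$. Second, in a summing period, $f_j$ depends on $b_{j-1}$ and $b_j$ only through their difference. Hence every plan with $b_j=0$ on $Z$ satisfies

$$f_j(s_{j-1},s_j)=f_j\big((a_{j-1},0),(a_j,b_j-b_{j-1})\big). \tag{6.1}$$

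We store $a_j$ alternately in items 1 and 2, and $b_j$ in item 3. Let $\iota(j)=1$ for odd $j$ and $\iota(j)=2$ for even $j$. Define

$$k_j(P)=f_j\big((1-P^{\iota(j-1)},0),\ (P^{\iota(j)}-1,\ P^3-1)\big).$$

In period $j$, charge a unit holding cost of 3 on item $\iota(j+1)$, and also on item 3 if $j\in Z$. All other holding costs are zero.

Call a schedule *clean* if it incurs no holding cost. The map $s_j=(I_j^{\iota(j)},I_j^3)$ is a bijection from clean schedules to plans with $b_j=0$ on $Z$. By (6.1), it preserves costs.

Suppose a schedule is efficient for horizon $N+1$. Lowering a charged inventory in period $j\le N$ by $t>0$ saves $3\alpha^jt$. By (B), it raises production costs by at most $(\alpha^j+\alpha^{j+1})t$. The first $N$ periods must therefore be clean.

These periods are also efficient, so the corresponding plan is cheapest among plans to its terminal state with $b_j=0$ on $Z$. By the first property above, this class contains every efficient plan to that state. The corresponding plan is thus efficient for the chain program.

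A rule for (Q) as in the statement consequently yields a polynomial time rule for the chain program whose plans are efficient for all large $N$. The new rule reads the first $N+2$ periods, which is at most $N^2$ for $N\ge2$. Since $P_1^1=1+\xi(x)$, Theorem 4.3 completes the proof. □

We have not settled the case of two items. Our constructions also use coefficients whose binary lengths are unbounded, and we do not know whether the same lower bounds hold when all coefficients come from a fixed finite set.
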